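# Sliding-Window Decision Processes are not PAC-Learnable without Storing Raw Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Krishnamurthy, Agarwal, Langford and Schapire showed that a POMDP with few hidden states can be learned from a class of value functions of the current frame, at a cost independent of the number of possible frames. We determine what remains of this guarantee when the functions see two frames. Under their validity assumption, every learner needs $\Omega(2^H)$ episodes, where $H$ is the horizon. Our main result concerns the strongest form of that assumption, in which one candidate has zero average Bellman error under every roll-in policy. We construct POMDPs with eight hidden states in which any learner that carries less than a fixed fraction of one frame between episodes needs $\Omega(2^H)$ episodes. This holds for arbitrarily long frames, although a good policy can be named with $H$ bits. Consequently, no statistic of a single episode can restore low Bellman rank. The memory bound is tight up to a constant: a learner that stores four frames and splices them into later episodes needs only polynomially many episodes.

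## 1 Introduction

Does exploration remain tractable when a value function looks at two frames instead of one?

Jiang et al. [1] introduced contextual decision processes (CDPs), the Bellman rank, and the algorithm OLIVE. One of their motivating examples takes a sliding window of frames as the context, as is standard for Atari games [2]. Their bound on the Bellman rank by the number of hidden states, however, covers only windows of length one [1, Proposition 3]. In that case OLIVE needs very little. One of the $N$ candidate functions must be *valid*, meaning that it satisfies the Bellman equations on average under the candidates' own policies. The algorithm then keeps $O(N)$ running averages and discards every frame after use. We show that both features are lost at windows of length two.

**A lower bound for validity.** With two frames and a constant number of hidden states, a valid candidate can be useless. Every learner may have to try a constant fraction of the candidates (Theorem 1).

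**A lower bound for memory.** The natural repair is to require the Bellman equations under all roll-in policies. Even then, a learner that sees contexts only through the candidates' outputs needs $\Omega(N)$ episodes, with $N=2^{H-1}$ (Theorem 2). Our main result extends this to learners that see the raw frames and compute without restriction, provided they carry at most $1/18$ of a frame between episodes (Theorem 3). The frames can be arbitrarily long, so no amount of memory that depends only on $N$ and $H$ is enough.

**A matching algorithm.** Four stored frames suffice (Theorem 4). Our algorithm evaluates the candidates on windows assembled from different episodes. The resulting statistic has low rank, so an OLIVE-style elimination succeeds. This works for every fixed window length and needs neither decodability nor Bellman completeness.

| Window | Bellman equations hold for | Learner | Episodes |
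|---|---|---|---|
| 1 | the candidates' policies | OLIVE | polynomial [1] |
| 2 | those, all one-frame policies, and their concatenations | any | $\Omega(2^H)$ |
| 2 | all policies | sees only the candidates' outputs | $\Omega(2^H)$ |
| 2 | all policies | carries $1/18$ of a frame | $\Omega(2^H)$ |
| 2 | all two-frame policies | carries four frames and $O(N)$ numbers | polynomial |

*Table 1: Learning with a constant number of hidden states and actions. The last four rows are Theorems 1–4.*

**Related work.** The closest result is due to Efroni et al. [3, Proposition 5.1]. They use a Hadamard matrix to build a two-frame problem whose Bellman rank grows with the number of frames. Their example has horizon two, so it obstructs OLIVE but is easy for other learners. Theorem 1 combines their idea with a combination lock, the device behind the lower bounds of Krishnamurthy et al. [4]. Efroni et al. also give an efficient learner under decodability and Bellman completeness. Uehara et al. [5] learn finite-memory policies from value link functions. Their rank is governed by the pair (memory, hidden state), and without further assumptions it grows with the frame space.

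Sun et al. [6] introduced the restriction used in Theorem 2, and separated it from model-based learning in factored MDPs with exponentially many states. Our separation uses eight hidden states, and the successful learner has no model class.

Memory–sample tradeoffs were established for parity learning by Raz [7], and Brown et al. [8] give tasks where an accurate predictor must encode its training data. In supervised learning with $N$ hypotheses, however, $N$ counters always suffice. Livni and Mansour [9] showed that statistics of several samples can be more expressive than statistics of one. Our proofs borrow two further ideas: using the environment as a policy's memory [10], and hiding data with inner products and random subspaces [11, 12, 13].

## 2 Sliding-Window Decision Processes

### 2.1 Model

We consider POMDPs with horizon $H$, $K\ge2$ actions, at most $M$ hidden states per level, and a finite frame set $\mathcal O$. A frame has $L=\log_2|\mathcal O|$ bits. At level $h$, the hidden state $s_h$ emits a frame $o_h$ and the agent takes an action $a_h$. The reward $r_h$ and next state are then drawn given $(s_h,a_h)$. These laws may depend on $h$. Rewards lie in $[0,1]$ and sum to at most one. The expected total reward of a policy $\pi$ is $V^\pi$.

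For window length $m$, the context is $x_h=(h,o_{h-m+1},\dots,o_h)$, with nonpositive indices omitted. The learner is given a class $\mathcal F$ of $N$ candidates. As in [1, Section 5.2], a candidate $f$ consists of a deterministic policy $\pi_f(x)$ and a prediction $g_f(x)\in[0,1]$, with $g_f(x_{H+1})=0$. In our constructions $g_f>0$ up to level $H$, so $f$ can also be presented as the Q-function $g_f(x)\mathbf 1[a=\pi_f(x)]$.

### 2.2 Bellman Equations and Validity

The average Bellman error of $f$ under a roll-in policy $\pi$ is
$$\mathcal E(f,\pi,h)=\mathbb E\big[g_f(x_h)-r_h-g_f(x_{h+1})\ \big|\ a_{1:h-1}\sim\pi,\ a_h=\pi_f(x_h)\big].$$
Write $V_f=\mathbb E\,g_f(x_1)$. Telescoping gives [1, Lemma 1]
$$V_f-V^{\pi_f}=\sum_{h=1}^H\mathcal E(f,\pi_f,h).\tag{1}$$

**Definition 1 (Three strengths of validity).** Suppose $\mathcal E(f,\pi,h)=0$ for every $h$ and every $\pi$ in a set $\mathcal R$. We call $f$

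- *valid* if $\mathcal R=\{\pi_{f'}:f'\in\mathcal F\}$, which is the definition in [1];
- *window-valid* if $\mathcal R$ contains every randomized policy that depends only on the context;
- *universally valid* if $\mathcal R$ contains every randomized history-dependent policy.

Universal validity holds for $Q^\star$ whenever $Q^\star$ depends only on the window. By the tower rule, it also holds when $g_f$ is a *value link function* [5]. This means that $\mathbb E[g_f(x_h)\mid o_{1:h-1},s_h]$ equals the expected remaining reward of $\pi_f$ given the same variables.

Each environment below has a distinguished valid candidate $f^\star$. A learner *succeeds at accuracy $\epsilon$* if it outputs a policy, possibly randomized and history-dependent, with value at least $V^{\pi_{f^\star}}-\epsilon$. The PAC guarantee in [1] implies this one.

### 2.3 Learners

**Definition 2 (Profile learner [6]).** The profile of a context is $\Phi(x)=(\pi_f(x),g_f(x))_{f\in\mathcal F}$. A *profile policy* depends only on the history of profiles, actions and rewards. A *profile learner* observes only these quantities and outputs a profile policy.

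**Definition 3 ($B$-bit learner).** A *$B$-bit learner* begins each episode in one of at most $2^B$ states. The state and the episode number determine the policy it plays. Its next state is a randomized function of those two quantities and the entire raw episode. Its final state determines its output.

Such a learner may know $\mathcal F$ and the family of environments. Its memory and computation within an episode are unlimited. It may also have a free read-only random seed, since we prove our bounds on average over a fixed prior. OLIVE is a profile learner, and at finite precision its memory does not depend on $L$.

## 3 Lower Bounds

Throughout this section $m=2$, $K=4$, $H\ge2$ and $N=2^{H-1}$. Proofs are in Section 6.

### 3.1 Validity Does Not Suffice

Call a roll-in *mixed* if, at each level, it uses a rule fixed in advance that is either some $\pi_f$ or a randomized function of the current frame.

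**Theorem 1.** There are a class $\mathcal F$ of size $N$ and a family of POMDPs with $M\le128$ and $|\mathcal O|=8N$ with the following properties. In each POMDP, some $f^\star\in\mathcal F$ has an optimal policy and has zero average Bellman error under every mixed roll-in. For every learner using $T$ episodes, there is a member on which it succeeds at accuracy $1/8$ with probability at most $(T+2)/N$.

In particular, closing the class under concatenation does not help.

**Construction.** All bit arithmetic is over $\mathbb F_2$. Candidates and environments are indexed by $\theta=(\theta_2,\dots,\theta_H)\in\mathbb F_2^{H-1}$, and actions lie in $\mathbb F_2^2$. The frame is $o_h=(w_h,\rho_h,u_h)$. The pad $\rho_h\in\mathbb F_2^2$ is fresh and uniform. So is $w_h\in\mathbb F_2^{H-1}$, except that $w_1=0$. The first action is ignored, and $u_1=u_2=0$. For $h\ge2$ the action is decoded as
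$$(c_h,u_{h+1})=a_h+\rho_{h-1}.$$
Put $Y_1^\theta=0$ and $Y_h^\theta=u_h+\langle\theta,w_{h-1}\rangle$ for $h\ge2$. Candidate $\theta$ is
$$g_\theta(x_h)=\tfrac12+\tfrac14(-1)^{Y_h^\theta},\qquad \pi_\theta(x_h)=\rho_{h-1}+\big(\theta_h,\ Y_h^\theta+\langle\theta,w_h\rangle\big),$$
with an arbitrary fixed action at level one. In environment $\theta^\star$, the only reward is
$$r_H=\tfrac12+\tfrac14(-1)^{Y_{H+1}^{\theta^\star}}\,\mathbf 1[c_{2:H}=\theta^\star].$$
The hidden state consists of $\rho_{h-1},\rho_h,u_h$, the bit $\langle\theta^\star,w_h\rangle$, and a flag recording whether $c$ has matched $\theta^\star$ so far.

### 3.2 Universal Validity Does Not Suffice for Profile Learners

**Theorem 2.** There are a class $\mathcal F$ of size $N$ and a family of POMDPs with $M\le8$, each having a universally valid $f^\star\in\mathcal F$, with the following property. For every profile learner using $T$ episodes, there is a member on which it succeeds at accuracy $1/(64H)$ with probability at most $12(T+16)/N$.

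**Construction.** Let $\gamma=1/(8H)$ and let the action set be $\mathcal A=\{\pm1\}^2$. Every frame shows the previous action, with $a_0$ fixed. It also shows a fresh *flash* $e_h\sim\mathrm{Ber}(\gamma)$. For $h<H$, the frame further contains $N$ independent uniformly random bijections $\chi_{h,i}:\mathcal A\to\{\pm1\}^2$.

Candidate $i$ has a two-bit *register* $R_{h,i}=(b_{h,i},b'_{h,i})$, defined by
$$R_{1,i}=(+1,-1),\qquad R_{h+1,i}=\chi_{h,i}(a_h).$$
The register can be read from two consecutive frames. Set
$$g_i(x_h)=\tfrac12+\tfrac14e_hb_{h,i}\quad(h\le H),\qquad \pi_i(x_h)=\chi_{h,i}^{-1}(R_{h,i})\quad(h<H).$$
Thus following $\pi_i$ preserves register $i$.

The last frame contains a uniform sign $\sigma$ and tables $\tau_i:\{\pm1\}^2\to\{\pm1\}$. The first coordinate $\hat\sigma$ of the last action is a guess at $\sigma$. Candidate $i$ plays $(\tau_i(R_{H,i}),+1)$. The only reward is
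$$r_H=\tfrac12+\tfrac\gamma2\sigma\hat\sigma.$$
Given $\sigma$, the tables are independent and of two kinds.

- A *false* table is $(b,b')\mapsto\sigma b$ or $(b,b')\mapsto\sigma b'$, each with probability $1/2$.
- A *true* table is $(b,b')\mapsto\sigma b$ with probability $1/2$. Otherwise it is a uniformly random constant.

In environment $P_i$, only table $i$ is true, and $f^\star$ is candidate $i$. In the reference environment $P_0$, every table is false. The hidden state is the previous action, together with $\sigma$ at the last level.

**Intuition.** A false candidate that is followed throughout has $b+b'=0$, so its guess is worthless. The true candidate's guess has correlation $1/2$ with $\sigma$. Telling the two apart requires knowing $b'$, which no prediction displays. A learner can keep track of $b'$ for only a constant number of candidates per episode, on average. The flashes make the predictions correct in expectation, but are too rare to be exploited.

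### 3.3 Raw Frames Must Be Stored

In that construction, a learner could simply read $\sigma$ from the last frame. Our main result removes every shortcut of this kind.

**Theorem 3.** There are a frame set, a class $\mathcal F$ of size $N$, and a finite family of POMDPs with $M\le8$ with the following properties.

1. In each POMDP, the frame determines the hidden state and some $f^\star\in\mathcal F$ is universally valid.
2. For every $B$-bit learner with $B\le L/18$ that uses $T$ episodes, there is a member on which it succeeds at accuracy $1/(128H)$ with probability at most $12(T+17)/N$.

The frame length $L$ can be taken to be $O(N^2)$, or arbitrarily large.

**Construction.** We mask the frames of Section 3.2. At each level, a candidate's output takes at most 12 values. Fix a prime $q\in[12^N,2\cdot12^N]$, and identify each profile with its base-12 code in $\mathbb F_q$.

The $i$th digit of $\Phi(x_{h+1})$ depends on $o_h$ only through $\chi_{h,i}$, which has 24 values. Hence
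$$\Phi(x_{h+1})=\langle\mathbf u(o_h),\mathbf v(o_{h+1})\rangle,\qquad \mathbf u,\mathbf v\in\mathbb F_q^{D_0},\quad D_0=24N+8.$$
Here $\mathbf u$ concatenates the indicator vectors of the $N$ bijections and of the hidden state. The vector $\mathbf v$ lists the corresponding digits times their place values, followed by eight zeros. At level $H$ we keep only the state indicator in $\mathbf u$, and we put $\mathbf v(o_{H+1})=0$. In particular, $\mathbf u$ is never zero.

Choose any $k\ge D_0$ and set $D=D_0+2k$. A *mask* is a tuple $G=(G_1,\dots,G_H)$ of invertible $D\times D$ matrices over $\mathbb F_q$. Environment $P_i^G$ runs $P_i$, but emits $(\alpha_h,\beta_h)$ in place of $o_h$, where
$$\beta_h=G_h\big(\mathbf u(o_h),\rho,0\big),\qquad \alpha_{h+1}=G_h^{-\top}\big(\mathbf v(o_{h+1}),0,\rho'\big).\tag{2}$$
Each $\rho$ is fresh and uniform in $\mathbb F_q^k$, and each $\rho'$ is fresh and uniform in $\mathbb F_q^k\setminus\{0\}$. We set $\alpha_1=(\Phi(x_1),0,\dots,0)$, and $\alpha_{H+1}$ is not shown. The frame length is $L=2D\log_2q$.

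For every mask, $\langle\beta_h,\alpha_{h+1}\rangle=\Phi(x_{h+1})$. Masked candidate $i$ decodes the $i$th digit of this inner product, or of the first entry of $\alpha_1$ at level one. So a single class serves all the environments $P_i^G$.

## 4 Algorithm and Matching Upper Bound

### 4.1 Elimination with a General Test

We first isolate what OLIVE requires of the Bellman error.

**Definition 4 (Bellman test).** An *$n_0$-episode test* assigns to each $f'\in\mathcal F$ an experiment that uses at most $n_0$ fresh episodes and returns a vector in $[-1,1]^{\mathcal F}$. Write $\mathcal S(\cdot,f')$ for its mean. The test has *rank $d$ and margin $\kappa\in(0,1]$* if

1. the matrix $\mathcal S$ has rank at most $d$;
2. $\mathcal S(f^\star,f')=0$ for all $f'$;
3. $|\mathcal S(f,f)|\ge\kappa$ whenever $V_f-V^{\pi_f}>\epsilon/4$.

Bellman rank $M$ yields a one-episode test of rank $HM$ and margin $\epsilon/(8HK)$: pick a random level and divide the importance-weighted residuals by $2K$.

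Let $I$ be the least positive integer with $2^I>(1+I^2d/\kappa^2)^d$, and put $\phi=\kappa/(2\sqrt I)$.

> **Algorithm 1.** Compute estimates $\hat V_f$ of all $V_f$ to accuracy $\epsilon/8$. Then repeat at most $I$ times:
>
> 1. Choose the surviving $f'$ with the largest $\hat V_{f'}$.
> 2. Estimate $V^{\pi_{f'}}$ to accuracy $\epsilon/8$. If the estimate is at least $\hat V_{f'}-\epsilon/2$, output $\pi_{f'}$.
> 3. Otherwise estimate all $\mathcal S(f,f')$ to accuracy $\phi$. Discard each $f$ whose estimate exceeds $\phi$ in absolute value.

### 4.2 The Spliced Bellman Error

Let $m$ be arbitrary. Fix a level $h$, and put $t=\max(1,h-m+1)$ and $t'=\max(1,t-m+1)$. Cut an episode into a *head* and a *tail*,
$$z=(o_{t'},\dots,o_{t-1}),\qquad y=(o_t,a_t,\dots,o_h,a_h,r_h,o_{h+1}),$$
omitting $o_{H+1}$. Any head can be joined to any tail, even one from another episode, to form contexts $x_t,\dots,x_{h+1}$. Define
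$$W_{f,j}(z,y)=K\,\mathbf 1[a_j=\pi_f(x_j)],\qquad \Delta_f(y)=W_{f,h}\cdot\big(g_f(x_h)-r_h-g_f(x_{h+1})\big).$$
The residual $\Delta_f$ does not involve the head. Put
$$\ell_{f,h}=\Delta_f,\qquad \ell_{f,j}=(W_{f,j}-1)\Big(\prod_{j<i<h}W_{f,i}\Big)\Delta_f\quad(t\le j<h).$$
These functions are bounded by $\Lambda=2K^m$.

Let $\mathsf P_{f'}$ be the law of an episode that follows $\pi_{f'}$ before level $t$ and acts uniformly from then on. Define $\mathsf Q_{f'}$ in the same way with $t'$ in place of $t$. The *spliced Bellman error* is
$$\mathcal S_{h,j}(f,f')=\mathbb E_{\tilde z\sim\mathsf Q_{f'}}\,\mathbb E_{\tilde y\sim\mathsf P_{f'}}\Big(\mathbb E_{(z,y)\sim\mathsf P_{f'}}\big[\ell_{f',j}(z,\tilde y)\,\ell_{f,j}(\tilde z,y)\big]\Big)^2.\tag{3}$$

Four episodes give an unbiased estimate for all $f$ at once. The first two supply $\tilde z$ and $\tilde y$, which are stored and together contain at most $2m$ frames. Each of the other two supplies one copy of the inner product $\ell_{f',j}\ell_{f,j}$, and we multiply the two copies. The *splicing test* does this for each $(h,j)$ in turn and returns the sum divided by $Hm\Lambda^4$.

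### 4.3 Sample Complexity

**Theorem 4.** Suppose some $f^\star\in\mathcal F$ is window-valid. For $\epsilon,\delta\in(0,1)$, Algorithm 1 with the splicing test succeeds at accuracy $\epsilon$ with probability at least $1-\delta$, using
$$\tilde O\big(M^{12}H^{11}K^{10m}\epsilon^{-8}\log(N/\delta)\big)$$
episodes. Between episodes it stores at most $2m$ frames and $O(N+m)$ numbers, whose precision does not depend on $\mathcal O$.

Here $\tilde O$ hides polylogarithmic factors in $M,H,K^m$ and $1/\epsilon$. We have not optimized the exponents. The theorem shows that the lower bounds are sharp in two respects.

1. At $m=2$, Bellman equations under all two-frame roll-ins suffice. By Theorem 1, equations under all one-frame roll-ins and the candidates' own policies do not.
2. On the family of Theorem 3, a memory of $(4+o(1))L$ bits permits $\mathrm{poly}(H)$ episodes, while $L/18$ bits forces $\Omega(2^H)$.

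Exponential dependence on $m$ is unavoidable, even for decodable POMDPs [3].

## 5 Extensions

### 5.1 No Single-Episode Notion of Bellman Rank

One might hope to handle windows by changing the sampling policy or the discrepancy function, as bilinear classes do for other models [14]. No such change can yield an efficient test in the sense of Definition 4.

**Corollary 1.** Take the family of Theorem 3 with $L$ sufficiently large in terms of $H$, and let $\epsilon=1/(128H)$. If a one-episode test has rank $d$ and margin $\kappa$ in every member, then $d/\kappa\ge2^{H/2}/\mathrm{poly}(H)$.

### 5.2 Constant Accuracy

**Corollary 2.** Let $n\ge2$, $H=4n^2$ and $N=2^{n-1}$. There are families with the structural properties in Theorem 3, and with arbitrarily long frames, on which every learner with $B\le L/18$ needs $2^{\Omega(\sqrt H)}$ episodes to succeed at accuracy $1/32$ with probability $2/3$.

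## 6 Proofs of Main Results

### 6.1 Key Lemmas

The lemmas are proved in the appendix.

**Lemma 1 (Validity).** In Section 3.1, candidate $\theta^\star$ has value $3/4$ and zero average Bellman error under every mixed roll-in. In $P_i$ and in every $P_i^G$, candidate $i$ is universally valid and has value $\frac12+\frac\gamma4$.

For the construction of Section 3.2, call $i$ *tracked* in an episode if $b_{h,i}=+1$ for all $h\le H$. For a fixed policy, the probability $\mu_i$ of this event is the same in all environments, since they differ only in the last frame.

**Lemma 2 (What one episode reveals).** For every profile policy:

1. $\sum_i\mu_i\le12$.
2. On the event that $i$ is not tracked, the profiles, actions and rewards have the same law in $P_i$ and $P_0$.
3. In $P_0$, we have $\mathbb E[\sigma\hat\sigma]\le1/8$.

The next lemma says that a fixed statistic of one masked pair barely depends on the mask. Let $\mathcal U_c$ be the uniform law on pairs of nonzero vectors in $\mathbb F_q^D$ with inner product $c$.

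**Lemma 3 (Masking).** Fix $\mathbf u\ne0$ and $\mathbf v$, and let $c=\langle\mathbf u,\mathbf v\rangle$. Generate $(\beta,\alpha)$ as in (2) with a uniformly random invertible matrix $G$. For every function $F$ with values in $[0,1]$,
$$\mathbb E_G\big|\mathbb E[F(\beta,\alpha)\mid G]-\mathbb E_{\mathcal U_c}F\big|\le\eta:=2q^{(1-k)/2}.$$

**Lemma 4 (Small memory reduces to profiles).** For every $B$-bit learner using $T$ episodes, there is a profile learner using $T$ episodes with the following property. Write $\hat\pi$ and $\bar\pi$ for their respective outputs, and let $G$ be a uniformly random mask. For all $i$, $v$ and $\epsilon>0$,
$$\mathbb E_G\Pr\nolimits_{P_i^G}\big[V^{\hat\pi}\ge v\big]\le\Pr\nolimits_{P_i}\big[V^{\bar\pi}\ge v-\epsilon\big]+\big(T2^B+1/\epsilon\big)H4^H\eta.$$

The last two lemmas give the upper bound.

**Lemma 5 (Splicing restores low rank).** For each $(h,j)$:

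1. $\mathcal S_{h,j}$ has rank at most $M^3$.
2. If $f$ is window-valid, then $\mathcal S_{h,j}(f,f')=0$ for all $f'$.
3. $\mathcal S_{h,j}(f,f)\ge K^{-m}M^{-3}\big(\mathbb E_{\mathsf P_f}\ell_{f,j}\big)^4$.

**Lemma 6 (Elimination).** Suppose $f^\star$ is valid and we have an $n_0$-episode test of rank $d$ and margin $\kappa$. Then Algorithm 1 succeeds with probability at least $1-\delta$ using
$$\tilde O\big((n_0d^2/\kappa^2+d/\epsilon^2)\log(N/\delta)\big)$$
episodes. Apart from the memory needed for one experiment, it stores $O(N)$ numbers whose bit length is logarithmic in this bound.

### 6.2 Proof of Theorem 1

No reward exceeds $3/4$, so Lemma 1 gives the claims about $f^\star$.

Draw $\theta^\star$ uniformly. The law of the frames given the actions does not depend on $\theta^\star$. Compare the learner's run with a reference run in which $r_H$ is always $1/2$. The runs agree unless some reference episode has $c_{2:H}=\theta^\star$, which has probability at most $T/N$.

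A policy of value at least $5/8$ must produce $c_{2:H}=\theta^\star$ with probability at least $1/2$. The reference output is independent of $\theta^\star$ and has this property for at most two strings. The average success probability is therefore at most $(T+2)/N$. ∎

### 6.3 Proof of Theorem 2

Draw $i$ uniformly from $[N]$. By Lemma 2(2), the runs in $P_i$ and $P_0$ can be coupled to agree until $i$ is tracked. The run in $P_0$ is independent of $i$. By Lemma 2(1), the runs separate with probability at most $12T/N$.

Consider the policy output in $P_0$. By Lemma 2(2–3), its value in $P_i$ is at most
$$\tfrac12+\tfrac\gamma2\big(\tfrac18+2\mu_i\big).$$
Success at accuracy $\gamma/8=1/(64H)$ requires value at least $\frac12+\frac\gamma8$, and hence $\mu_i\ge1/16$. At most 192 indices satisfy this. The average success probability is at most $(12T+192)/N$. ∎

### 6.4 Proof of Theorem 3

Masking changes only the emissions, and $G_h^{-1}\beta_h$ displays the hidden state. Universal validity follows from Lemma 1.

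Assume $T\le N$, since otherwise the bound is trivial. From $D\le3k$ and $B\le L/18$, we get $2^B\le q^{k/3}$. Thus
$$2^B\eta\le2q^{1/2-k/6}\le2\cdot12^{-4N^2}.$$
Take $\epsilon=1/(128H)$ and $v=\frac12+\frac\gamma4-\epsilon$ in Lemma 4. Since $H\le N$, its error term is at most $1032N^412^{-4N^2}\le1/N$. Averaging over $i$ and applying the bound from Section 6.3 proves the claim. Finally, $k=D_0$ gives $L=O(N^2)$, and $k$ may be increased freely. ∎

### 6.5 Proof of Theorem 4

The functions $\ell_{f,j}$ telescope:
$$\sum_{j=t}^h\ell_{f,j}=\Big(\prod_{t\le i<h}W_{f,i}\Big)\Delta_f.$$
Importance weighting therefore gives $\sum_j\mathbb E_{\mathsf P_f}\ell_{f,j}=\mathcal E(f,\pi_f,h)$.

Suppose $V_f-V^{\pi_f}>\epsilon/4$. There are at most $Hm$ pairs $(h,j)$. So (1), Hölder's inequality and Lemma 5(3) give
$$\sum_{h,j}\mathcal S_{h,j}(f,f)\ge\frac{(\epsilon/4)^4}{K^mM^3(Hm)^3}.$$
With Lemma 5(1–2), this shows that the splicing test has
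$$n_0=4Hm,\qquad d=HmM^3,\qquad \kappa=\frac{(\epsilon/4)^4}{K^mM^3(Hm)^4\Lambda^4}.$$
One experiment stores a head, a tail and $O(N)$ numbers. Lemma 6 completes the proof. ∎

## 7 Conclusions and Discussions

With one frame, average Bellman equations can be exploited through running averages alone. With two frames, the equations must hold for more roll-ins, and the learner must keep raw data. The memory required is $\Theta(L)$ bits on our instances, however large $L$ is compared with the class. Three questions remain.

1. Our lower bounds concern average Bellman equations. They do not cover the stronger pointwise assumption $Q^\star\in\mathcal F$. What is the weakest assumption that removes the need to store frames?
2. Our hard frames have length at least of order $N^2$. Can the separation be obtained with frames of $\mathrm{poly}(H)$ bits?
3. Can the dependence on $K$ and $\epsilon$ in Theorem 4 be reduced to $K^m/\epsilon^2$?

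## Appendix

## A Lemmas for the Unmasked Constructions

### A.1 Proof of Lemma 1

**The construction of Section 3.1.** At a level $h\ge2$, following $\pi_\theta$ gives $c_h=\theta_h$ and $Y_{h+1}^\theta=Y_h^\theta$. Also $Y_1^\theta=Y_2^\theta=0$. Hence $\pi_{\theta^\star}$ earns $3/4$, and its Bellman residual vanishes identically before level $H$. At level $H$ the residual is
$$\tfrac14(-1)^{Y_H^{\theta^\star}}\mathbf 1[c_{2:H}\ne\theta^\star].$$
This is zero if the roll-in uses $\pi_{\theta^\star}$ at all levels $2,\dots,H-1$. Otherwise, let $j$ be the last such level with a different rule. Later levels preserve $Y^{\theta^\star}$ and enter the correct bits of $c$. It suffices to show that $Y_{j+1}^{\theta^\star}$ is uniform given $c_{2:j}$.

Suppose the rule at $j$ is $\pi_\theta$ with $\theta\ne\theta^\star$. Then $c_j=\theta_j$ and
$$Y_{j+1}^{\theta^\star}=Y_j^\theta+\langle\theta+\theta^\star,w_j\rangle.$$
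The last term is a fresh uniform bit, as required.

For one-frame rules, put $\mathcal D_h=(w_{1:h+1},c_{2:h},u_{1:h+1})$. We show by induction that $\rho_h$ is independent of $\mathcal D_h$. This is clear for $h=1$. At a later level there are two cases.

- Under a candidate's rule, the decoded action is a function of $\mathcal D_{h-1}$.
- Under a one-frame rule, $a_h$ depends only on $(\mathcal D_{h-1},\rho_h)$ and fresh coins. The pad $\rho_{h-1}$ is independent of these. So the decoded action is uniform and independent of $(\mathcal D_{h-1},\rho_h)$.

Both cases preserve the induction hypothesis. The second case, applied at level $j$, gives the required uniformity.

**The environment $P_i$.** Condition on the history through $a_{h-1}$, which determines $b=b_{h,i}$. The conditional mean of $g_i(x_h)$ is $\frac12+\frac\gamma4b$. If $h<H$, following $\pi_i$ preserves the register, so $g_i(x_{h+1})$ has the same mean. If $h=H$, the true table gives $\mathbb E[\sigma\hat\sigma]=b/2$, so $r_H$ has that mean.

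Thus candidate $i$ is universally valid. Its value is $\frac12+\frac\gamma4$ because $b_{1,i}=+1$. The calculation also holds given the hidden state, so $g_i$ is a value link function.

For fixed $G$, any policy on masked frames is a randomized policy on the original frames. Masking preserves the candidates' outputs, so both conclusions hold in $P_i^G$. ∎

### A.2 Proof of Lemma 2

**Part 1.** Let $n_h$ count the indices whose bit $b$ has equalled $+1$ through level $h$. For an action $a$, let $X_a$ count those among them for which $\chi_{h,i}(a)$ has first coordinate $+1$. Given the history before $o_h$, each $X_a$ is $\mathrm{Bin}(n_h,1/2)$. Whatever action is taken,
$$n_{h+1}\le\frac{n_h}2+\Big(\sum_{a\in\mathcal A}(X_a-n_h/2)^2\Big)^{1/2}.$$
Put $\lambda_h=\sqrt{\mathbb En_h}$. Jensen's inequality gives
$$\lambda_{h+1}^2\le\lambda_h^2/2+\lambda_h\le(\lambda_h+1)^2/2.$$
Since $\lambda_1=2^{(H-1)/2}$, we obtain $\lambda_H\le2+\sqrt2$. Hence $\sum_i\mu_i=\lambda_H^2<12$.

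For the other two parts, we use the following description of a level $h<H$. The proposals $\pi_i(x_h)$ are independent and uniform, and are independent of the registers and the past. Given the proposals and the action of a profile policy, the registers move independently. Register $i$ stays fixed if its proposal is followed. Otherwise it moves uniformly to one of the other three values. All of this holds because the policy sees only one preimage of each fresh bijection.

**Part 2.** Condition on all proposals before level $H$, all actions before level $H$, all flashes, all bits $b_{h,i}$, and all other registers.

A step at which $i$ is not followed sends $(b,b')$ to $(b,-b')$ with probability $1/3$. Otherwise it flips $b$ and replaces $b'$ by a fresh uniform sign. These probabilities do not depend on $b'$. So once $b$ has changed, $b'$ is conditionally uniform at every later level.

If $i$ is not tracked, then $b'_{H,i}$ is therefore uniform. For either kind of table, the guess $\tau_i(R_{H,i})$ equals $\sigma b_{H,i}$ with probability $1/2$ and is otherwise an independent uniform sign. The sign $\sigma$ and the other tables have the same law in both environments. The claim follows.

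**Part 3.** Some flash occurs with probability at most $\gamma H=1/8$. Condition on there being none, and on the proposals and actions before level $H$. The registers are then independent Markov chains.

Their transition matrices commute with every permutation of $\{\pm1\}^2$, and they start at $(+1,-1)$. So $(+1,+1)$ and $(-1,-1)$ are equally likely at level $H$, which gives $\mathbb E[b_{H,i}+b'_{H,i}]=0$. In $P_0$, the $N$ guesses are consequently independent uniform signs, even given $\sigma$. The policy's guess is thus independent of $\sigma$, and episodes without a flash contribute zero. ∎

## B Lemmas for Masking

### B.1 Proof of Lemma 3

**Symmetry.** Let invertible matrices act by $\beta\mapsto G\beta$ and $\alpha\mapsto G^{-\top}\alpha$. Consider tuples of linearly independent $\beta_1,\dots,\beta_n$ and linearly independent $\alpha_1,\dots,\alpha_n$ with a prescribed matrix $C$ of inner products. We claim that the action on these tuples is transitive.

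Move the $\beta_j$ to the first $n$ coordinate vectors. The rows $\alpha_i^\top$ then form a matrix $[C\ A]$ of rank $n$. The stabilizer of the $\beta_j$ acts by $A\mapsto CX+AY$, with $X$ arbitrary and $Y$ invertible. The rank condition says that $A$ maps onto $\mathbb F_q^n/\operatorname{im}C$. Any two such surjections differ by an invertible $Y$, and $X$ corrects the remaining difference. This proves the claim.

**Second moment.** Define $F_0=F-\mathbb E_{\mathcal U_c}F$ on the support of $\mathcal U_c$, and $F_0=0$ elsewhere. Then $|F_0|\le1$, and $F_0$ sums to zero. Draw two pairs with the same $G$ and independent padding. Writing $Z=F_0(\beta_1,\alpha_1)F_0(\beta_2,\alpha_2)$, we have
$$\mathbb E_G\big(\mathbb E[F_0\mid G]\big)^2=\mathbb EZ.$$

Call a tuple *degenerate* if its two $\beta$'s or its two $\alpha$'s are linearly dependent. This event depends only on the padding and has probability at most $q^{-k}+q^{1-k}$. Otherwise, by symmetry, the tuple is uniform on the set $\mathcal T$ of nondegenerate tuples whose four inner products $\langle\beta_i,\alpha_j\rangle$ all equal $c$.

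To average over $\mathcal T$, let $\mathbb E'$ and $\Pr'$ refer to four independent uniform vectors, and let $\omega$ be a primitive $q$th root of unity. Expanding the indicator in characters gives
$$\mathbb E'\big[Z\,\mathbf 1[\langle\beta_1,\alpha_2\rangle=\langle\beta_2,\alpha_1\rangle=c]\big]=q^{-2}\sum_{s,t\in\mathbb F_q}\omega^{-c(s+t)}\,\mathbb E'\big[Z\omega^{s\langle\beta_1,\alpha_2\rangle+t\langle\beta_2,\alpha_1\rangle}\big].$$
The term $s=t=0$ vanishes.

If $s\ne0$, fix $\alpha_1$ and $\beta_2$. What remains is a bounded function of $\beta_1$, times a bounded function of $\alpha_2$, times $\omega^{s\langle\beta_1,\alpha_2\rangle}$. The character matrix has orthogonal rows of norm $q^{D/2}$, so the expectation has modulus at most $q^{-D/2}$. This is Lindsey's lemma [11]. The case $t\ne0$ is symmetric. The displayed quantity therefore has modulus at most $q^{-D/2}$.

Under $\Pr'$, degeneracy has probability at most $4q^{1-D}\le q^{-D/2}$. Since $Z$ vanishes unless the two remaining inner products equal $c$, we get
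$$|\mathbb E'[Z\mathbf 1_{\mathcal T}]|\le2q^{-D/2}.$$
Given linearly independent $\beta$'s, the four inner products are uniform. Hence $\Pr'[\mathcal T]\ge q^{-4}-4q^{1-D}\ge q^{-4}/2$. Using $D\ge2k+8$, we conclude that
$$\mathbb EZ\le q^{-k}+q^{1-k}+4q^{4-D/2}\le4q^{1-k}.$$
Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 4

The profile learner runs the $B$-bit learner on simulated frames. It forms $\alpha_1$ from the first profile and draws each $\beta_h$ uniformly among nonzero vectors. After seeing the next profile $c$, it draws $\alpha_{h+1}$ uniformly among nonzero vectors with $\langle\beta_h,\alpha_{h+1}\rangle=c$. Each pair then has law $\mathcal U_c$. Its output $\bar\pi$ runs the simulated learner's output on frames generated in the same way.

**One episode.** Fix a policy on masked frames and a function $F$ of the episode with values in $[0,1]$. We claim that
$$\mathbb E_G\big|\mathbb E_{P_i^G}F-\mathbb E_{\mathrm{sim}}F\big|\le H4^H\eta.\tag{4}$$

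Expand both expectations over the $4^H$ action sequences. For each sequence, average over the original frames and rewards that $P_i$ generates under those actions. The integrand is $F$ times the probability that the policy chooses those actions. It is a $[0,1]$-valued function of the pairs $(\beta_h,\alpha_{h+1})$.

Given the original frames and $G$, these pairs are independent, and the $h$th depends only on $G_h$. Replace their laws one at a time by the corresponding $\mathcal U_c$. At the $h$th replacement, averaging over the other pairs leaves a function that is independent of $G_h$. Lemma 3 bounds the expected absolute change by $\eta$. Summing proves (4).

**Many episodes.** Let $\Gamma_t^G$ be the transition matrix of the learner's state in episode $t$, and let $p_t^G$ be the law of that state afterwards. Define $\bar\Gamma_t$ and $\bar p_t$ likewise for the simulation. Stochastic matrices contract the $\ell_1$ norm, so
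$$\|p_T^G-\bar p_T\|_1\le\sum_{t=1}^T\sum_\varsigma\bar p_{t-1}(\varsigma)\sum_{\varsigma'}\big|\Gamma_t^G(\varsigma,\varsigma')-\bar\Gamma_t(\varsigma,\varsigma')\big|.$$
The weights $\bar p_{t-1}$ do not depend on $G$. By (4), the right side has expectation at most $T2^BH4^H\eta$.

We may therefore draw the final state from $\bar p_T$, at this cost in probability. For each final state, apply (4) to its output policy, with $F$ the total reward. By Markov's inequality, its true and simulated values differ by more than $\epsilon$ with probability at most $H4^H\eta/\epsilon$. Adding the two errors proves the lemma. ∎

## C Lemmas for the Upper Bound

### C.1 Proof of Lemma 5

**Part 1.** Under $\mathsf P_{f'}$, the head and tail are independent given $s_t$. The conditional law of the tail does not depend on $f'$. The inner expectation in (3) is therefore $\sum_s\nu_s(\tilde y)\xi_s(\tilde z)$, where
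$$\nu_s(\tilde y)=\mathbb E_{\mathsf P_{f'}}\big[\ell_{f',j}(z,\tilde y)\mathbf 1[s_t=s]\big],\qquad \xi_s(\tilde z)=\mathbb E\big[\ell_{f,j}(\tilde z,y)\mid s_t=s\big].$$
Under $\mathsf Q_{f'}$, the law of $\tilde z$ given $s_{t'}$ also does not depend on $f'$. Hence
$$\mathcal S_{h,j}(f,f')=\sum_{s,s',s''}\Big(\mathsf Q_{f'}(s_{t'}=s)\,\mathbb E_{\tilde y}[\nu_{s'}\nu_{s''}]\Big)\Big(\mathbb E_{\tilde z}[\xi_{s'}\xi_{s''}\mid s_{t'}=s]\Big).$$
The first factor depends only on $f'$ and the second only on $f$. There are at most $M^3$ terms.

**Part 2.** Fix $\tilde z$ and $\tilde y$, and write $\psi(z)=\ell_{f',j}(z,\tilde y)$. We show that the inner expectation in (3) vanishes.

If $j=h$, then $\psi$ is constant. Also $\mathbb E_{\mathsf P_{f'}}\Delta_f$ is the Bellman error of $f$ under a context-dependent roll-in, so it is zero.

If $j<h$, then $\psi$ depends only on frames contained in $x_j$. Let $\tilde\pi$ apply $\pi_f$ after replacing the frames before level $t$ by those of $\tilde z$. For $|\lambda|\le1/(K\Lambda)$, define a roll-in $\pi^\lambda$ as follows. It follows $\pi_{f'}$ before $t$, acts uniformly from $t$ to $j-1$, and follows $\tilde\pi$ after $j$. At level $j$ it plays $a$ with probability
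$$\frac1K\Big(1+\lambda\psi(z)\big(K\mathbf 1[a=\tilde\pi(x_j)]-1\big)\Big).$$
This policy depends only on the context, so $\mathcal E(f,\pi^\lambda,h)=0$. By importance weighting, that error is affine in $\lambda$ with slope $\mathbb E_{\mathsf P_{f'}}[\psi(z)\ell_{f,j}(\tilde z,y)]$. The slope must be zero.

**Part 3.** Write $\ell=\ell_{f,j}$, and work in the $L^2$ spaces of the head and tail marginals of $\mathsf P_f$. Define operators
$$(A\varphi)(z)=\mathbb E[\varphi(y)\mid z],\qquad (C\psi)(y)=\mathbb E_{\tilde z\sim\mathsf P_f}[\ell(\tilde z,y)\psi(\tilde z)].$$
The operator $A$ is a contraction. It factors through $s_t$, so it has rank at most $M$.

The operator $AC$ acts on a finite-dimensional space and has kernel $(z,\tilde z)\mapsto\mathbb E[\ell(\tilde z,y)\mid z]$. Its trace is therefore $\mathbb E_{\mathsf P_f}\ell$. Let $\lambda_i$ be its nonzero complex eigenvalues, of which there are at most $M$. Schur's inequality and Hölder's inequality give
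$$\|CAC\|_{\mathrm{HS}}^2\ge\|(AC)^2\|_{\mathrm{HS}}^2\ge\sum_i|\lambda_i|^4\ge M^{-3}\big(\mathbb E_{\mathsf P_f}\ell\big)^4.$$

The kernel of $CAC$ is $(\tilde y,\tilde z)\mapsto\mathbb E[\ell(z,\tilde y)\ell(\tilde z,y)]$. So the left side equals (3) for $f'=f$, except that $\tilde z$ is drawn from $\mathsf P_f$. Uniform actions agree with $\pi_f$ throughout the head with probability at least $K^{-m}$. Thus $\mathsf Q_f(\tilde z)\ge K^{-m}\mathsf P_f(\tilde z)$, and the claim follows. ∎

### C.2 Proof of Lemma 6

This is the argument of [1], with the standard elliptical potential in place of their volume bound.

We have $I=O(d\log(2d/\kappa))$. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\delta$ at the stated cost. To control memory, allow half of each tolerance for sampling and half for rounding, and keep only running sums.

On this event $f^\star$ is never discarded. By (1), $V_{f^\star}=V^{\pi_{f^\star}}$. So if the algorithm stops, its policy has value at least
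$$\hat V_{f'}-5\epsilon/8\ge\hat V_{f^\star}-5\epsilon/8\ge V^{\pi_{f^\star}}-3\epsilon/4.$$

Suppose instead that it selects $f_1,\dots,f_I$ without stopping. Each overpredicts its value by more than $\epsilon/4$. Thus $|\mathcal S(f_i,f_i)|\ge\kappa$, while $|\mathcal S(f_i,f_j)|\le2\phi$ for $j<i$.

Choose a maximum-volume basis among the columns of $\mathcal S$. By Cramer's rule, $\mathcal S(f_i,f_j)=\langle\xi_i,\nu_j\rangle$ for some $\xi_i,\nu_j\in[-1,1]^d$. Put
$$\Sigma_i=\frac{4\phi^2}{d}\,\mathrm{Id}+\sum_{j<i}\nu_j\nu_j^\top.$$
Then $\xi_i^\top\Sigma_i\xi_i\le4I\phi^2=\kappa^2$. Cauchy–Schwarz gives $\nu_i^\top\Sigma_i^{-1}\nu_i\ge1$, so the determinant at least doubles at each step. Bounding the final determinant through its trace gives $2^I\le(1+I^2d/\kappa^2)^d$. This contradicts the choice of $I$. ∎

## D Proofs of Extensions

**Corollary 1.** We may assume $d/\kappa\le2^H$. With a one-episode test and $\delta=1/3$, the memory of Algorithm 1 is bounded by a function of $H$ alone. It is therefore at most $L/18$ for large $L$. Lemma 6 gives success with $(d/\kappa)^2\mathrm{poly}(H)$ episodes, while Theorem 3 requires $\Omega(2^H)$. ∎

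**Corollary 2.** Put $\gamma=1/(8n)$. Run $J=4n$ independent copies of the horizon-$n$ environment $P_i$ in sequence, resetting the registers at the start of each copy. Each copy now pays $\frac\gamma2(1+\sigma\hat\sigma)$, and the last level pays an extra $1/4$. When $J'$ copies remain after the current one, candidate $i$ predicts
$$\tfrac14+\tfrac\gamma2+\tfrac{3\gamma}4J'+\tfrac14e_hb_{h,i}\in(0,1].$$
The calculation in Appendix A.1 shows that the true candidate is universally valid, with value $5/8$.

The total reward is $\frac12$ plus one quarter of the average of $\sigma\hat\sigma$ over the copies. Let $\mu_i$ now be the probability, in the reference environment, that $i$ is tracked in some copy. Apply Lemma 2 to each copy, conditionally on the earlier ones. This gives $\sum_i\mu_i\le12J$, and bounds the value of a profile policy in the $i$th environment by $\frac12+\frac14(\frac18+2\mu_i)$.

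As in Section 6.3, a profile learner then succeeds at accuracy $1/16$ with average probability at most $12J(T+16)/N$. The masking construction and Lemma 4 apply unchanged at horizon $H$. For $T\le N$, $\epsilon=1/32$ and $k$ large, the error term is at most $1/N$. Success with probability $2/3$ at accuracy $1/32$ therefore requires $T=\Omega(2^n/n)$. ∎
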